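# Posterior rates of convergence for quantile regression with Dirichlet process mixtures of logistic distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang proved posterior consistency for linear quantile regression whose error density is a location-shifted Dirichlet process mixture of logistic densities, and asked whether the regression coefficients attain the root-$n$ rate. We answer this question for fixed hyper-parameters, an inverse-gamma base distribution for the kernel scale, and a bounded nondegenerate design. The errors are i.i.d. with a positive $C^4$ density that has exponentially bounded tails and polynomially bounded logarithmic derivatives. The slopes satisfy an efficient Bernstein–von Mises theorem. The intercept converges at the rate $(\log n)^{3/2+o(1)}/\sqrt n$ if the base measure makes the spread of the kernel location proportional to the scale, and at the rate $(\log n)^{1+o(1)}/\sqrt n$ if location and scale are independent. Neither exponent can be lowered, even for infinitely differentiable error densities. In particular, the intercept does not in general attain the root-$n$ rate.

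## 1. Introduction

Quantile regression describes how covariates affect a chosen quantile of a response. A Bayesian treatment needs a prior on error densities whose $p$-th quantile is zero. Chang [6] obtained one by taking an unconstrained Dirichlet process mixture (DPM) of logistic densities and moving its $p$-th quantile into the intercept. The main theoretical result of [6] is the posterior consistency of this model. Its Chapter 6 (item 3) asks for a root-$n$ rate for the regression coefficients, and notes that the known joint rates for the coefficients and the error density are slower.

In this paper we strengthen consistency to rates, under smoothness and tail conditions on the error density. The answer is positive for the slopes. For the intercept, which is the only coefficient that depends on $p$, the root-$n$ rate can fail by a power of $\log n$, and we determine that power.

### 1.1 Earlier work

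[1] proved posterior consistency for regression with symmetric errors, and [16] studied quantile regression under a misspecified asymmetric Laplace likelihood. The theory in [7, 8, 11, 15] gives Hellinger rates, which for densities of finite smoothness are slower than $n^{-1/2}$ by a power of $n$.

For the slopes, the closest result is the Bernstein–von Mises theorem of [5]. It requires symmetric errors, and its DPM example confines the kernel locations and scales to a compact set. Our proof for the slopes follows the same outline, with the centering of the covariates taking the role of symmetry, as in [2].

The intercept is a non-smooth functional of the mixture. [9] treated quantiles under a Dirichlet process without a kernel. [13] and [4] proved Bernstein–von Mises theorems for functionals of a density under other priors, and showed that adaptive priors can bias such functionals. To our knowledge, the logarithmic order of the posterior error of a quantile has not been determined for a DPM.

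## 2. The model

Let $k(x)=e^x/(1+e^x)^2$. For $\theta=(\mu,\sigma)$ put $k_\theta(x)=\sigma^{-1}k((x-\mu)/\sigma)$. Let $f_P=\int k_\theta\,dP(\theta)$, with distribution function $F_P$. The model is
$$
\begin{aligned}
&y_i=\beta_0+x_i^T\beta+e_i,\qquad e_i\mid P\overset{\text{i.i.d.}}{\sim}f_P,\qquad i=1,\dots,n,\\
&P\sim DP(\alpha,G),\qquad \beta_0\sim\text{Lebesgue measure},\qquad \beta\sim\pi,
\end{aligned}\tag{2.1}
$$
with independent priors. The dimension of $\beta$ is fixed, and $\pi$ has a positive continuous density and an exponential moment. The base measure $G$ is given by
$$
\sigma\sim\text{Inv-Gamma}(c_0,d),\qquad \mu=\sigma^\kappa U,\qquad \kappa\in\{0,1\},\tag{2.2}
$$
where $U$ is independent of $\sigma$ and has any fixed logistic distribution. The choice $\kappa=1$ ties the spread of the location to the scale, as the base measure (5.2) of [6] does for the normal kernel. The hyper-parameters $\alpha,c_0,d>0$ are fixed. We write $\Pi$ for the prior measure and $\Pi(\cdot\mid y)$ for the posterior.

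## 3. Adjustment

Following [6], the intercept of the $p$-th conditional quantile is estimated by the adjusted parameter
$$\xi_p=\beta_0+F_P^{-1}(p).$$
The *constrained model* instead uses the error density $f_P(\cdot+F_P^{-1}(p))$ and puts a prior density $\pi_0$ directly on the intercept. The shift $\beta_0\mapsto\xi_p$ preserves Lebesgue measure, which is the observation behind Proposition 2.2.1 of [6]. Hence the posterior in the constrained model is the posterior of $(\xi_p,\beta,P)$ in (2.1), reweighted by $\pi_0(\xi_p)$.

## 4. Posterior rates of convergence

Suppose that $y_i=x_i^T\beta^*+\epsilon_i$, where the $\epsilon_i$ are i.i.d. with density $f_0$ and distribution function $F_0$. The true intercept is $\xi_p^*=F_0^{-1}(p)$. Let $\tilde x_i=x_i-\bar x$ and $\Sigma_n=n^{-1}\sum_i\tilde x_i\tilde x_i^T$. We assume the following.

**(A1)** The covariates are non-random and bounded, and the smallest eigenvalue of $\Sigma_n$ is bounded away from zero for large $n$.

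**(A2)** The density $f_0$ is positive and $C^4$, and for some $B\ge1$,
$$f_0(x)\le Be^{-|x|/B},\qquad |f_0^{(j)}(x)|\le B(1+|x|)^Bf_0(x),\quad j=1,\dots,4.$$

Normal, skew-normal and logistic densities satisfy (A2), as do their finite mixtures. The density need not be symmetric or a mixture of logistic densities. Put
$$\mathcal I=\int \frac{(f_0')^2}{f_0},\qquad V_n=\mathcal I\,\Sigma_n,\qquad \Delta_n=-\frac{V_n^{-1}}{\sqrt n}\sum_i\tilde x_i\frac{f_0'}{f_0}(\epsilon_i),$$
$$\overline\gamma_n=\frac{(\log n\,\log\log n)^{1+\kappa/2}}{\sqrt n},\qquad \underline\gamma_n=\frac{(\log n)^{1+\kappa/2}}{\sqrt{n\log\log n}}.$$

**Theorem 4.1** *Under (A1) and (A2), the total variation distance between the posterior of $\sqrt n(\beta-\beta^*)$ and $N(\Delta_n,V_n^{-1})$ tends to zero in probability.*

The covariance $V_n^{-1}$ is the efficient one even when $f_0$ is known up to location.

**Theorem 4.2** *Under (A1) and (A2), for every compact $\mathcal P\subset(0,1)$ there is a constant $C$ such that, in probability,*
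$$\Pi\Big(\sup_{p\in\mathcal P}|\xi_p-\xi_p^*|+\sup_x|F_P(x-\beta_0)-F_0(x)|>C\overline\gamma_n\ \Big|\ y\Big)\to0.$$

**Theorem 4.3** *Assume (A1), fix $p\in(0,1)$, and let $0<\gamma_n=o(\underline\gamma_n)$. There is an infinitely differentiable density $f_0$, satisfying (A2) and not depending on $n$, such that along a subsequence*
$$\Pi(\xi_p\ge\xi_p^*-\gamma_n\mid y)\to0\quad\text{in probability}.$$

Thus $1+\kappa/2$ is the exact worst-case exponent of $\log n$. For the density in Theorem 4.3, the coverage of equal-tailed credible intervals for the intercept tends to zero along the subsequence.

**Corollary 4.4** *Fix $p$, and let $\pi_0$ be bounded, positive and continuous. The assertions of Theorems 4.1–4.3 about $\beta$ and $\xi_p$ also hold in the constrained model.*

**Proof** By Theorem 4.2, the posterior mean of $|\pi_0(\xi_p)/\pi_0(\xi_p^*)-1|$ tends to zero in probability. So the two posteriors in Section 3 merge in total variation. ∎

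The theorems are proved in the Appendix. The upper bound starts from the fact that adding one atom to a posterior draw cannot raise the likelihood by much more than the prior cost of that atom. This is a posterior analogue of the gradient condition for mixture maximum likelihood [12]. For the lower bound, we perturb a finite mixture at order $\log n$ different scales, each too weakly to pay for the atoms needed to fit it. A narrow component far in the tail pulls $\beta_0$ away from the bulk of the data. When $\kappa=1$, this raises the cost of those atoms by a factor of order $\log n$.

## 5. Discussion and future works

The logarithmic loss is not inherent in the estimation problem. For each posterior draw of $\beta$, one may instead report the sample $p$-th quantile of the residuals $y_i-x_i^T\beta$. It differs from the sample quantile of the $\epsilon_i$ by at most $C|\beta-\beta^*|$, so it has the root-$n$ rate by Theorem 4.1. Some questions remain open.

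1. The rates $\overline\gamma_n$ and $\underline\gamma_n$ differ by a power of $\log\log n$.
2. The samplers in [6] put gamma hyper-priors on $\alpha$ and $d$. Our theorems do not cover these, and a hyper-prior on $d$ changes the cost of narrow atoms.
3. We have not treated polynomial tails, heteroscedastic errors or longitudinal data.

## 6. Appendix

### A.1. Notation and preliminary lemmas

Throughout, $n$ is large. In A.1–A.3, constants depend on $f_0$ only through $B$, and all limits are uniform over (A2) with $B$ fixed. A property holds *with high posterior probability* if its posterior probability tends to one in probability. Put
$$L=\log\log n,\quad \ell=L\log n,\quad R=10B\log n,\quad K=\lceil n^{0.21}\rceil,\quad \delta=n^{-0.39},$$
and $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Since $\Pr(|\epsilon_1|>R-2)\lesssim n^{-10}$, we work on the event $\max_i|\epsilon_i|\le R$. By (A2), $f_0$ is bounded below on compact sets, $\mathcal I\asymp1$, and $|(\log f_0)^{(j)}(x)|\lesssim(1+|x|)^{jB}$ for $1\le j\le4$. We also use $e^{-|x|}/4\le k(x)\le e^{-|x|}$ and $|k^{(j)}|\le C_jk$.

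Let
$$t=\beta-\beta^*,\quad t_i=\tilde x_i^Tt,\quad r_i=\epsilon_i-t_i,\quad a=\beta_0+\bar x^Tt,\quad f=f_P(\cdot-a).$$
The likelihood is $\prod_if(r_i)$, and the prior of $(a,P,t)$ is a product measure, flat in $a$. If $F$ is the distribution function of $f$, then
$$\xi_p=F^{-1}(p)-\bar x^Tt.\tag{A.1}$$
By the stick-breaking representation [14], $f=\sum_jw_jk_{\theta_j}$. Given $a$, the $\theta_j$ are i.i.d. with $\mu_j=a+\sigma_j^\kappa U_j$, and we call their law $G_a$. Write $f_K=\sum_{j\le K}w_jk_{\theta_j}$. The posterior is proper, because $\int\prod_if_P(r_i-a)\,da\le(\int\sigma^{-1}dP)^{n-1}$ and $1/\sigma$ has all moments under $G$.

**Lemma A.1** *If $n\ge6$, $T\ge1$ and $\max_i|r_i|\le T$, then $\Pi(|a|>MT\mid t,y)\le C/M^2$ for $M\ge1$.*

**Proof** The conditional density of $a$ is a positive combination, over the partitions of $\{1,\dots,n\}$, of products over the blocks $S$ of $m_S(a)=\int\prod_{i\in S}k_\theta(r_i)\,dG_a(\theta)$. Let $s=|S|$, $|a'|\le T$, and $|a|=MT$ with $M$ large. Restricting to $\sigma\in[T,2T]$ and $|\mu-a'|\le T$ gives $m_S(a')\ge cT^{-c_0}(c/T)^s$.

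Split the integral $m_S(a)$ into three parts, with $D=\sqrt M\,T$.

- The part $\sigma\ge D$ is at most $CD^{-c_0-s}$.
- On the part $|\mu|\ge D$ we have $k_\theta(r_i)\le\sigma^{-1}e^{-D/(2\sigma)}\le2/D$. Integrating one factor over $\sigma$ and bounding the others gives at most $C(D/2)^{-c_0-s}$.
- On the rest, $dG_a/dG_{a'}\le Ce^{-c\sqrt M}$.

Hence $m_S(a)/m_S(a')\le(C/M)^{\min(s,6)/2}$, and the product over the blocks is at most $(C/M)^3$. Integrate over $a$ and average over $a'$. ∎

**Lemma A.2** *Let $f^*=\sum_{j\le N}w_j^*k_{\theta_j^*}$ be a mixture density with $N\le n$, atoms at least $1/n$ apart, $|\mu_j^*|\le R+1$ and $n^{-1/2}\le\sigma_j^*\le1$. For any $a^*$, the set on which $f(x-t_i)\ge(1-C/n)f^*(x)$ for all $i$ and all $|x|\le R$ has prior measure at least*
$$\exp\Big\{-CN\log n-\sum_j\Big(\frac d{\sigma_j^*}+\frac{C|\mu_j^*-a^*|}{(\sigma_j^*)^\kappa}\Big)\Big\}.$$

**Proof** Let $A_j=\theta_j^*+[0,n^{-3}]^2$. In the relevant range, $\log k_\theta(x)$ is $CRn$-Lipschitz in $(\theta,x)$. It therefore suffices that $|a-a^*|\le n^{-3}$, that $|t|\le n^{-3}$, and that the mixing measure of $f$ gives each $A_j$ mass at least $(1-1/n)w_j^*$.

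Represent the Dirichlet masses as normalized independent gamma variables. Require the variable of $A_j$ to lie in $[w_j^*,w_j^*+n^{-3}]$, and that of the complement to be at most $n^{-3}$. A gamma density with shape $s\le1$ is at least $cs$ on $(0,2]$, so this has probability at least $n^{-C}\prod_jcn^{-3}G_a(A_j)$. Now use (2.2). ∎

The next two lemmas adapt the approximation of [11] and the sieve of [15].

**Lemma A.3** *With probability tending to one, $\int\prod_i\{f(r_i)/f_0(\epsilon_i)\}\,d\Pi\ge\exp(-n^{0.205})$.*

**Proof** Take $\sigma=n^{-1/10}$ and $\Delta=\sigma/\log n$, and define
$$\tilde f=\sum_{|j\Delta|\le R+1}\Delta\,\Big(f_0-\frac{\pi^2\sigma^2}{6}f_0''\Big)(j\Delta)\,k_{(j\Delta,\sigma)}.$$
The weights are positive by (A2). The Fourier transform of $k$ is $\pi\omega/\sinh\pi\omega$. So Poisson summation gives, for $0\le l\le4$,
$$\sum_{j\in\mathbb Z}\Delta\Big(\frac{j\Delta-x}\sigma\Big)^lk_{(j\Delta,\sigma)}(x)=\int u^lk(u)\,du+O(n^{-19}).$$
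Terms with $|j\Delta-x|>\sigma\log^2n$ are negligible at this order. In the other terms, expand $f_0$ and $f_0''$ around $x$. Since $k$ is symmetric with variance $\pi^2/3$, we obtain $|\tilde f-f_0|\le\varepsilon f_0+Cn^{-18}$ on $[-R,R]$, where $\varepsilon=\sigma^4(\log n)^C$. The mass of $\tilde f$ outside $[-R,R]$ is $O(n^{-9})$.

Let $f^*$ be $\tilde f$ normalized, and let $S=\{f_0\ge n^{-3}\}$. Then $f^*/f_0=1+O(\varepsilon)$ on $S$, and both densities give $S^c$ mass $O(n^{-3/2})$. So $1_S\log(f^*/f_0)$ has mean at least $-C\varepsilon^2$ and variance $O(\varepsilon^2)$. By Chebyshev's inequality, $\prod_i(f^*/f_0)(\epsilon_i)\ge e^{-Cn\varepsilon^2}$ with probability tending to one. Apply Lemma A.2 with $a^*=0$. Both exponents are $O(n^{1/5}(\log n)^C)$. ∎

Let $\mathcal F_n$ be the class of sub-densities $g=\sum_{j\le K}w_jk_{\theta_j}$ with
$$1-n^{-3}\le\sum_jw_j\le1,\qquad w_j\ge e^{-n},\qquad 1/K\le\sigma_j\le e^n,\qquad|\mu_j|/\sigma_j\le n^3.$$
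These satisfy $|g^{(l)}|\le C_lK^lg$. For $|x|\le n^2$, the functions $\log g(x)$ and $(\log g)'(x)$ are Lipschitz in $x$ and in $(\log w_j,\log\sigma_j,\mu_j/\sigma_j)_{j\le K}$, with constants polynomial in $n$. So every subset of $\mathcal F_n\times\{|t|\le n\}$ contains a *net* of at most $e^{CK\log n}$ points that approximates $\log g(x-t_i)$ and its derivative to within $n^{-5}$, for all $i$ and $|x|\le n$.

**Lemma A.4** *With high posterior probability,*
$$f_K\in\mathcal F_n,\qquad|t|+H(f_K,f_0)\le C\delta,\qquad|a|\le C\ell,\qquad\prod_if_K(r_i)\ge(1-1/n)\prod_if(r_i).$$

**Proof** By Lemma A.1 we may restrict to $\mathcal A=\{|a|\le L(R+C|t|)\}$, which has prior measure $O(\ell)$. The subset where $|t|>n$ or $f_K\notin\mathcal F_n$ has measure at most $e^{-cK}$. This follows from (2.2), the exponential moment of $\pi$, and the $\text{Gamma}(K,\alpha)$ law of $-\log\sum_{j>K}w_j$. By Fubini's theorem, Markov's inequality and Lemma A.3, this subset is negligible under the posterior. The same argument gives the last assertion, since
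$$E\int_{\mathcal A}\frac{\prod_if(r_i)-\prod_if_K(r_i)}{\prod_if_0(\epsilon_i)}\,d\Pi\le\int_{\mathcal A}n\sum_{j>K}w_j\,d\Pi\le e^{-cK}.$$

If $n^{-1}\sum_iH^2(g(\cdot-t_i),f_0)>\delta^2$, the square root of $\prod_ig(r_i)/f_0(\epsilon_i)$ has mean at most $e^{-n\delta^2/2}$. Since $n\delta^2=n^{0.22}\gg K\log n$, a union bound over a net shows that, with probability tending to one, all these likelihood ratios are at most $2e^{-n\delta^2/2}$. By Lemma A.3, such pairs $(g,t)$ are negligible too.

We have $H(f_0(\cdot+u),f_0)\gtrsim\min(|u|,1)$. For the remaining pairs, the triangle inequality therefore gives $n^{-2}\sum_{i,j}\min\{(t_i-t_j)^2,1\}\lesssim\delta^2$. By (A1), $|t|\lesssim\delta$. Then $H(f_K,f_0)\lesssim\delta$ because $\mathcal I\lesssim1$, and $|a|\lesssim\ell$ on $\mathcal A$. ∎

Write $\mathcal F_n'=\{g\in\mathcal F_n:H(g,f_0)\le C\delta\}$.

### A.2. Proof of Theorem 4.1

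Let $g$ be a translate by $O(\delta)$ of a member of $\mathcal F_n'$. Put $\psi_g=g'/g$, $\psi_0=f_0'/f_0$ and $v=\sqrt g-\sqrt{f_0}$. Then $\|v\|_2\lesssim\delta$, $\|(\sqrt g)^{(40)}\|_2\lesssim K^{40}$ and $\|(\sqrt{f_0})^{(4)}\|_2\lesssim1$. Splitting the Fourier integral at the frequency $\Omega=n^{0.22}$ gives
$$\|v'\|_2\lesssim\Omega\delta+\Omega^{-39}K^{40}+\Omega^{-3}\lesssim n^{-0.17}.$$
Since $\sqrt{f_0}(\psi_g-\psi_0)=2v'-\psi_gv$ and $|\psi_g|\le K$,
$$\int(\psi_g-\psi_0)^2f_0\lesssim n^{-0.34}.\tag{A.2}$$

Now let $g\in\mathcal F_n'$ and $|t|\le C\delta$. Apply Bernstein's inequality on a net, after truncating to $|\epsilon_i|\le R$. Uniformly in $(g,t)$, the sum $\sum_i\tilde x_i\{\psi_g(r_i)-\psi_0(\epsilon_i)\}$ differs from its mean by
$$O_P\big(n^{-0.17}\sqrt{nK\log n}+K^2\log n\big)=o_P(\sqrt n).$$
The function $u\mapsto\int\psi_g(x-u)f_0(x)\,dx$ has derivative $\int\psi_g(x-u)\psi_0(x)f_0(x)\,dx$, which is $\mathcal I+o(1)$ for $|u|\lesssim\delta$ by (A.2). As $\sum_i\tilde x_i=0$, the mean of the sum is $nV_nt+o(n|t|)$. Integrating in $t$ and writing $u=\sqrt n\,t$, we get, uniformly,
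$$\sum_i\log\frac{g(r_i)}{g(\epsilon_i)}=u^TV_n\Delta_n-\tfrac12u^TV_nu+o_P(1)(1+|u|^2).\tag{A.3}$$

By Lemma A.4, the posterior is within $o_P(1)$ in total variation of the probability measure proportional to $\prod_if_K(r_i)\,d\Pi$ on the product set $\{|a|\le C\ell,\ f_K\in\mathcal F_n'\}\times\{|t|\le C\delta\}$. Under this measure, condition on $(a,P)$. We have $\Delta_n=O_P(1)$, and the density of $\pi$ is continuous and positive at $\beta^*$. So (A.3) and dominated convergence show that the conditional law of $u$ is uniformly within $o_P(1)$ of $N(\Delta_n,V_n^{-1})$. Averaging over $(a,P)$ completes the proof. ∎

### A.3. Proof of Theorem 4.2

By Theorem 4.1 we may add $|t|\le L/\sqrt n$ to the conclusions of Lemma A.4.

**Lemma A.5** *With high posterior probability, simultaneously for $0\le w\le1/2$, $|\mu|\le R$ and $n^{-1/2}\le\sigma\le1/\ell$,*
$$\sum_i\log\Big(1-w+w\frac{k_\theta(r_i)}{f_K(r_i)}\Big)\le\frac{C\ell^\kappa}\sigma.$$

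**Proof** Given $a$, draw $w'\sim\text{Beta}(1,\alpha)$ and $\theta'\sim G_a$ independently of each other and of $f$. Then $(1-w')f+w'k_{\theta'}$ has the same prior law as $f$ [14]. Hence
$$E_{w',\theta'}\prod_i\Big(1-w'+w'\frac{k_{\theta'}(r_i)}{f(r_i)}\Big)$$
has posterior mean one, and it is at most $n$ with posterior probability at least $1-1/n$.

On the box $w'\in[w,w+n^{-2}]$, $\theta'\in\theta+[0,n^{-3}]^2$, each factor is at least $1-C/n$ times its value at $(w,\theta)$. Because $|\mu-a|\lesssim\ell\le1/\sigma$, the box has probability at least
$$n^{-C}\exp(-d/\sigma-C|\mu-a|/\sigma^\kappa)\ge\exp(-C\ell^\kappa/\sigma).$$
This proves the bound with $f$ in place of $f_K$. Replacing $f$ by $f_K$ multiplies the product by at most $\prod_if(r_i)/f_K(r_i)\le2$. ∎

Let $\mathbb P$ be the empirical measure of $r_1,\dots,r_n$, and let $TV(v)$ be the total variation of a function $v$.

**Lemma A.6** *With probability tending to one, for all $g\in\mathcal F_n'$, all $|t|\le L/\sqrt n$ and all compactly supported $v$, the function $\rho=\min(f_0/g,2)$ satisfies*
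$$\Big|\mathbb P(v\rho)-\int v\rho f_0\Big|\lesssim TV(v)\,L/\sqrt n.$$

**Proof** By integration by parts it suffices to treat indicators of half-lines. With $1$ in place of $\rho$, the bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality and $|t_i|\lesssim L/\sqrt n$.

It remains to treat $\rho-1$, which is bounded by one. By the case just proved, we may replace the indicator by a linear ramp of width $n^{-1/2}$. The law of $r_i$ is within $CL/\sqrt n$ of $f_0$ in total variation, and $\int(\rho-1)^2f_0\lesssim\delta^2$. So the bias and the second moment of each summand are $O(L/\sqrt n)$. Apply Bernstein's inequality on a net, combined with a polynomial grid for $t$ and the position of the ramp. The centered average is uniformly at most
$$C(Ln^{-3/2}K\log n)^{1/2}+CK(\log n)/n=o(n^{-1/2}).\qquad∎$$

*Step 1: an approximate indicator.* Fix $|x_0|\le R-1$. Put $J=(4B+12)L$ and $D=[-R,\ x_0-JL/\sqrt n]$. On $D$ define the bandwidth
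$$s(\mu)=\min\big\{(x_0-\mu)/J,\ \ell^{-1}(1+\mu^2)^{-B-1}\big\}.$$
The two branches cross once, at distance $o(1)$ from $x_0$. We have $L/\sqrt n\le s\le1/\ell$, $|s'|\le1/J$, $TV(s')\lesssim1/J$, and
$$\int_D\frac{d\mu}{s}\le(\log n)^{2B+5},\qquad\int_D\frac{\sqrt{f_0}}s\,d\mu\lesssim\ell,\qquad\int_D(1+|\mu|)^{2B}(s+|s'|)\,d\mu\lesssim\frac1\ell.\tag{A.4}$$
Let $\tilde k_\mu$ be the kernel $k_{(\mu,s(\mu))}$ restricted to the window $|x-\mu|\le2s(\mu)\log n$. On this window $\log f_0$ has variation $O(1)$. Define
$$v(x)=\frac1{f_0(x)}\int_Df_0(\mu)\tilde k_\mu(x)\,d\mu\ \ge0.$$
Then $\int vf_0\ge\int_Df_0-2n^{-2}$. With $T_u(\mu)=\mu+us(\mu)$, we claim that
$$v=\int_{|u|\le J/2}k(u)\,1_{T_u(D)}\,du+e,\qquad TV(e)=o(1)\ \text{ uniformly in }x_0.\tag{A.5}$$

The contribution to $v$ from $|x-\mu|>Js(\mu)/2$ has variation at most $Ce^{-J/2}\int_Dd\mu/s=o(1)$. In the remaining part substitute $u=(x-\mu)/s(\mu)$. For $|u|\le J/2$ we have $T_u'\ge1/2$, so this part equals
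$$\int_{|u|\le J/2}k(u)\,1_{T_u(D)}(x)\,A_u(T_u^{-1}x)\,du,\qquad A_u(\mu)=\frac{f_0(\mu)}{f_0(T_u\mu)\,(1+us'(\mu))}.$$
The derivative of $\log f_0(\mu)-\log f_0(T_u\mu)$ is at most $C|u|(1+|\mu|)^{2B}(s+|s'|)$ in absolute value. By (A.4) and the bounds on $s'$, the supremum and the variation of $\log A_u$ on $D$ are $O(|u|/J)$. The same then holds for $A_u-1$. This proves (A.5), and in particular $TV(v)\le3$.

*Step 2: linearizing Lemma A.5.* Let $\rho=\min(f_0/f_K,2)$ and $X_\mu=\tilde k_\mu\rho/f_0$, so that $0\le X_\mu\le k_{(\mu,s(\mu))}/f_K$.

With probability tending to one, every interval $I$ contains at most $2n\int_If_0+C\log n$ of the $\epsilon_i$. This follows from Bernstein's inequality for the intervals with endpoints $F_0^{-1}(j/n)$. Cut the window of $\tilde k_\mu$ into intervals of length $s(\mu)$, and use $|r_i-\epsilon_i|\lesssim s(\mu)$. With $f_0^+=f_0+n^{-1/3}$, we obtain
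$$1+\mathbb PX_\mu^2\lesssim\frac{f_0^+(\mu)}{s(\mu)f_0(\mu)^2}.$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, Lemma A.5 gives
$$\mathbb PX_\mu-1\le\frac{C\ell^\kappa}{ns(\mu)w}+w(1+\mathbb PX_\mu^2),\qquad0<w\le1/2.$$
Choose $w=f_0(\mu)\{\ell^\kappa/(nf_0^+(\mu))\}^{1/2}$, multiply by $f_0(\mu)$ and integrate over $D$. By (A.4),
$$\mathbb P(v\rho)-\int_Df_0\ \le\ C\sqrt{\ell^\kappa/n}\int_D\frac{\sqrt{f_0^+}}s\,d\mu\ \le\ C\overline\gamma_n.\tag{A.6}$$

*Step 3: conclusion.* The inequality $\min(1/x,2)\ge2-x$ shows that $f_K-f_0\ge(1-\rho)f_0$. By Lemma A.6 and (A.6),
$$\int v(f_K-f_0)\ge\int vf_0-\int v\rho f_0\ge-C\overline\gamma_n.$$
Let $F_K(x)=\int_{-\infty}^xf_K$. Each $T_u(D)$ in (A.5) is contained in $(-\infty,x_0]$ and omits $F_0$-mass $O(JL/\sqrt n)$ from it. Also $|\int e(f_K-f_0)|\le TV(e)\|F_K-F_0\|_\infty$. Therefore
$$(F_K-F_0)(x_0)\ge-C\overline\gamma_n-o(1)\|F_K-F_0\|_\infty.$$
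The reflected construction gives the same lower bound for $\int_{x_0}^\infty(f_K-f_0)$, and hence the matching upper bound for $(F_K-F_0)(x_0)$. Monotonicity extends both bounds to $|x_0|>R-1$. Taking the supremum over $x_0$ yields $\|F_K-F_0\|_\infty\lesssim\overline\gamma_n$.

Finally, $\|F-F_K\|_\infty\le n^{-3}$, $|t|\le L/\sqrt n$, and $f_0$ is bounded above and is bounded below on compact sets. The theorem follows from (A.1). ∎

### A.4. Proof of Theorem 4.3

The kernel $k_\theta$ is meromorphic, with double poles at $\mu+\mathrm i\pi\sigma(2l+1)$, $l\in\mathbb Z$. We cancel these poles with a Blaschke product, a device familiar from inequalities for rational functions [3].

**Lemma A.7** *Let $u=\sum_jc_jk_{\theta_j}$ be a finite sum with $\sum_j|c_j|\le2$ and $\sum_j1/\sigma_j\le\Lambda$. Let $0<Y\le1$, and let $W(z)=e^{-(z-x_0)^2}$ with $x_0$ real. Put*
$$\Theta(z)=\prod_\zeta\Big(\frac{z-\zeta}{z-\bar\zeta}\Big)^2,$$
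*where, for each $j$ in turn, $\zeta$ runs over the poles of $k_{\theta_j}$ with $0<\operatorname{Im}\zeta\le2Y$. Then $\Psi=Wu\Theta$ is analytic on $0\le\operatorname{Im}z\le Y$, and*
$$\|\Psi(\cdot+\mathrm iy)\|_2\le C\|Wu\|_2^{1-y/Y}\Lambda^{y/(2Y)},\qquad0\le y\le Y.$$

**Proof** We have $1/|k(x+\mathrm iy)|=4\{\sinh^2(x/2)+\cos^2(y/2)\}$. Hence
$$|k_\theta(z)|\lesssim\sigma^{-1}e^{-|\operatorname{Re}z-\mu|/\sigma}\max(1,\sigma/|z-\zeta|)^2,$$
where $\zeta$ is the pole nearest to $z$. If $z$ is in the strip and $|z-\zeta|<\sigma$, then $\pi\sigma\le\operatorname{Im}\zeta\le2Y$, and the factor of $\Theta$ at $\zeta$ has modulus at most $|z-\zeta|^2/(\pi\sigma)^2$. All factors have modulus at most one.

So $|k_{\theta_j}\Theta|\lesssim\sigma_j^{-1}e^{-|\operatorname{Re}z-\mu_j|/\sigma_j}$ in the strip, and $\|\Psi(\cdot+\mathrm iy)\|_2\lesssim\sqrt\Lambda$. On the real line $|\Theta|=1$. Apply the three-lines theorem to the $L^2$-valued function $z\mapsto\Psi(\cdot+z)$. ∎

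We first construct unfavourable densities that depend on $n$. Let $\mathcal M$ be the class of densities $(k+v)/2$, where $v$ is a finite logistic mixture with all scales below one. Put $\|u\|_{(l)}=\max_{j\le l}\sup_x|u^{(j)}(x)|/k(x)$.

Fix $f^\circ=(k+v)/2\in\mathcal M$, $0<\eta\le10^{-4}$ and $0<c_*\le1$. Define
$$b=\eta\log n,\quad\lambda=n^{-6\eta},\quad w_*=n^{-1/100},\quad\tau=c_*\sqrt{\frac{(\log n)^\kappa}{nL}},\quad\nu=\tau\eta\log n=c_*\eta\,\underline\gamma_n,$$
$$f^*=\tfrac12k+(\tfrac12-w_*)v+w_*k_{(b,\lambda)}.$$
Let $q^*=O(1)$ be the $p$-th quantile of $f^*$. Take a smooth even function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$, and set
$$\varphi(q^*+x)=\tau\,\frac{\chi(n^{4\eta}x)-\chi(n^{5\eta}x)}x,\qquad f^\dagger=f^*+\varphi.$$
The function $\varphi$ is odd about $q^*$, vanishes within $n^{-5\eta}/2$ of $q^*$, and has integral $\nu$ over $(q^*,\infty)$. So $f^\dagger$ is a density with $f^\dagger\ge k/2$. Its $p$-th quantile $q^\dagger$ is $q^*+O(\nu)$, and
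$$\int_{-\infty}^{q^\dagger}\varphi=-\nu.\tag{A.7}$$
Moreover $\|f^\dagger-f^\circ\|_{(l)}\to0$ and $\|f^*-f^\circ\|_{(l)}\to0$ whenever $(6l+7)\eta<1/100$. In particular $f^\dagger$ satisfies (A2) with $B$ independent of $n$.

**Proposition A.8** *If $c_*$ is small enough, there is $c'>0$ such that, when the errors have density $f^\dagger$, $\Pi(\xi_p\ge q^\dagger-c'\nu\mid y)\to0$ in probability.*

**Proof** Constants may depend on $f^\circ$, $\eta$ and $p$, but not on $c_*$. Let $N$ be the first index with $\sum_{j>N}w_j\le n^{-3}$, and let $f_N=\sum_{j\le N}w_jk_{\theta_j}$. Under the prior, $N-1$ is Poisson with mean $3\alpha\log n$ and is independent of the atoms. Put $Z=\prod_if(r_i)/f^*(\epsilon_i)$.

*Step 1: localization.* Lemma A.2 with $a^*=b$ gives
$$\int Z\,d\Pi\ge n^{-C}e^{-d/\lambda}.\tag{A.8}$$
Also
$$E\prod_i\frac{f^\dagger}{f^*}(\epsilon_i)=\Big(1+\int\frac{\varphi^2}{f^*}\Big)^n\le\exp(Cn^{1+5\eta}\tau^2)=e^{o(1/\lambda)}.$$
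So the marginal likelihood relative to $f^\dagger$ exceeds $e^{-2d/\lambda}$ with probability tending to one, and sets of prior measure at most $e^{-3d/\lambda}$ are negligible.

The prior mean of $\exp(\frac d2\sum_{j\le N}1/\sigma_j)$ is at most $n^C$, the $U_j$ have exponential tails, and $b\to\infty$. Together with Lemma A.4 and Theorem 4.1, this shows that the non-random set $\mathcal G$ defined by
$$|a|\le C\ell,\quad|t|\le\frac L{\sqrt n},\quad f_K\in\mathcal F_n',\quad\sum_{j\le N}\frac1{\sigma_j}\le\frac8\lambda,\quad\max_{j\le N}|U_j|\le\frac b{3\lambda}$$
has high posterior probability. From now on the parameter lies in $\mathcal G$, so that $N\le K$.

Put $H_i=H(f(\cdot-t_i),f^*)$, $h^2=n^{-1}\sum_iH_i^2$ and $u_i=f_N(\cdot-t_i)-f^*$. Then $H_i\lesssim\delta$, and $\|u_i\|_\infty^2\lesssim\|u_i'\|_\infty\|u_i\|_1\lesssim\lambda^{-2}\delta\to0$. Hence $f_N$ is bounded by a constant, and
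$$\|u_i\|_2\lesssim H_i+n^{-3/2},\qquad\|f_N-f^*\|_2\lesssim\delta.\tag{A.9}$$

*Step 2: the narrow component is reproduced.* We claim that $f_N$ has a pole within $\lambda^2$ of $\zeta_*=b+\mathrm i\pi\lambda$. Suppose not. Apply Lemma A.7 to $u=f_N-f^*$ with $x_0=b$, $Y=4\pi\lambda$ and $\Lambda=10/\lambda$.

The product $\Theta$ involves at most $8\lambda\Lambda=80$ poles. Each squared factor other than that of $\zeta_*$ has modulus at least $(\lambda/8)^2$ at $\zeta_*$. Since $k_{(b,\lambda)}(z)\sim-\lambda/(z-\zeta_*)^2$ near $\zeta_*$, we get
$$|\Psi(\zeta_*)|\gtrsim w_*\lambda^{160}\ge n^{-0.11}.$$
On the other hand, the disc of radius $\pi\lambda$ around $\zeta_*$ lies in $0\le\operatorname{Im}z\le Y/2$. The mean value inequality on this disc, Lemma A.7 and (A.9) give $|\Psi(\zeta_*)|\lesssim\delta^{1/2}/\lambda\le n^{-0.19}$. This is a contradiction.

So some $j_*\le N$ satisfies
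$$|\mu_{j_*}-b|\le\lambda^2,\qquad\sigma_{j_*}\le\lambda+\lambda^2.\tag{A.10}$$
If $\kappa=1$, the bound on $|U_{j_*}|$ then gives $a\ge b/2$.

*Step 3: the mixture is nearly orthogonal to the perturbation.* Let
$$S=\sum_{j\le N,\ j\ne j_*}(1/\sigma_j+|U_j|).$$
Call an atom *remote* if $\mu>b/4$ and $\sigma\le\eta/200$. The atoms $\theta_{j_*}$ and $(b,\lambda)$ are remote. If $\kappa=1$ and $\mu_j\le b/4$, then $|U_j|\ge b/(4\sigma_j)$. So for both values of $\kappa$, the sum of $1/\sigma$ over the non-remote atoms of $f_N$ and $f^*$ is at most
$$\Lambda:=C\{\log n+N+S/(\log n)^\kappa\},\qquad\text{and }\ \log n\le\Lambda\le n.$$

Let $\tilde u_i$ be $u_i$ with the remote atoms deleted, and let $W(z)=e^{-(z-q^*)^2}$. The deleted kernels are $O(n^{-20})$ on $x\le b/8$, while $W$ is smaller than any power of $n$ on $x>b/8$. By (A.9), $\|W\tilde u_i\|_2\lesssim H_i+n^{-3/2}$.

Apply Lemma A.7 to $\tilde u_i$ with $Y=(\log n)/\Lambda$ and $y=1/(\Lambda L)$. As $y/Y\le1/\log n$, its bound is $O(H_i+n^{-3/2})$. Every pole in $\Theta$ has $\operatorname{Im}\zeta\ge\pi/\Lambda\ge2y$, and
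$$\sum_\zeta\frac1{\operatorname{Im}\zeta}\lesssim\Lambda\log(2+Y\Lambda)\lesssim\Lambda L.$$
Thus $|\Theta|\ge\exp(-6y\sum_\zeta1/\operatorname{Im}\zeta)\ge c$ on $\operatorname{Im}z=y$. Since $W\tilde u_i$ is real on the real line, $\|(W\tilde u_i)(\cdot\pm\mathrm iy)\|_2\lesssim H_i+n^{-3/2}$. Plancherel's theorem and the Cauchy–Schwarz inequality now give
$$\int|\omega|^l\,\big|\widehat{W\tilde u_i}(\omega)\big|\,d\omega\lesssim(\Lambda L)^{l+1/2}(H_i+n^{-3/2}),\qquad l=0,1.\tag{A.11}$$

Put $g=\varphi/f^*$, so that $\|g\|_\infty\le n^{-0.49}$ and $\int gf^*=0$. Write $g=\varphi mW$ with $m=\chi((\cdot-q^*)/2)/(f^*W)$. The function $m$ has bounded support and bounded $C^2$ norm. We bound $\int g\tilde u_i$ in two ways.

- Since $\int\chi(x)\sin(\omega x)x^{-1}dx=\int_0^\omega\hat\chi$ is bounded, $\|\hat\varphi\|_\infty\lesssim\tau$. Hence $\|\widehat{\varphi m}\|_\infty\lesssim\tau$, and $|\int g\tilde u_i|\lesssim\tau\|\widehat{W\tilde u_i}\|_1$.
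- Since $\int\varphi=0$ and $|\varphi(q^*+x)|\le\tau|x|^{-1}1\{|x|\le n^{-4\eta}\}$, we have $|\int g\tilde u_i|\le2\tau n^{-4\eta}\|(mW\tilde u_i)'\|_\infty$.

The remote atoms and $f-f_N$ contribute $O(n^{-3})$ to $\int gf(\cdot-t_i)$. By (A.11),
$$\sum_i\Big|\int gf(\cdot-t_i)\Big|\le1+\Gamma\sqrt n\,h,\qquad\Gamma=Cc_*\sqrt{(\log n)^\kappa\Lambda}\,\min(1,n^{-4\eta}\Lambda L).\tag{A.12}$$

*Step 4: tests.* We change measure as in the theory of misspecified models [10]. Let $\tilde f_i$ be the density proportional to $(1+g)f(\cdot-t_i)$, and let $\tilde E$ refer to independent $\epsilon_i\sim\tilde f_i$. By (A.12), every test $\Phi$ satisfies
$$E\{(1-\Phi)Z\}\le e^{1+\Gamma\sqrt nh}\,\tilde E(1-\Phi).\tag{A.13}$$
Multiplying by $1+g$ and normalizing is bi-Lipschitz for $H$, and it maps $f^*$ to $f^\dagger$. So $H(\tilde f_i,f^\dagger)\asymp H_i$.

We use the Birgé–Le Cam tests [7, Lemma 2]. There are universal constants $c_1,c_2>0$ such that, for two product measures at root-mean-square Hellinger distance $h'$, some test has error at most $e^{-c_1nh'^2}$ under the first and under every product measure within $c_2h'$ of the second.

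By the bounds defining $\mathcal F_n$, the part of $\mathcal G$ with $N=l$ has a $1/n$-net in this distance with at most $e^{Cl\log n}$ points. Let $M$ be a large constant. Let $\Phi_1$ be the maximum, over all $l$ and all net points with $nh^2\ge\frac12Ml\log n$, of the tests of $f^\dagger$ against $(\tilde f_i)_i$. Then $E\Phi_1\to0$, and on $\mathcal G$,
$$\tilde E(1-\Phi_1)\le\exp\{-c(nh^2-MN\log n)_+\}.$$

Let $\mathcal B=\mathcal G\cap\{\xi_p\ge q^\dagger-c'\nu\}$. Recall (A.1), that $f_N$ is bounded, and that $|t|=o(\nu)$. For small $c'$ we therefore have $F(q^\dagger-t_i)\le p+\nu/8$ on $\mathcal B$. By (A.7) and $\|g\|_\infty H_i=o(\nu)$, it follows that $\int_{-\infty}^{q^\dagger}\tilde f_i\le p-3\nu/4$.

Let $\Phi_2$ reject when fewer than $n(p-\nu/4)$ errors lie below $q^\dagger$. By Hoeffding's inequality, $E\Phi_2\to0$ and $\tilde E(1-\Phi_2)\le e^{-n\nu^2/2}$ on $\mathcal B$. Take $\Phi=\max(\Phi_1,\Phi_2)$. Insert the geometric mean of the two error bounds in (A.13) and maximize over $h$. On $\mathcal B$ this gives
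$$E\{(1-\Phi)Z\}\le e^{1-n\nu^2/4+Q},\qquad Q=C\Gamma^2+C\Gamma\sqrt{N\log n}.\tag{A.14}$$

*Step 5: integration.* If $N\le n^\eta$ and $S\le n^{2\eta}$, then $\Gamma\le n^{-\eta}(\log n)^C$, so $Q=o(1)$. Otherwise $\log^2n\le S+N\log n$, and so $Q\le C_1c_*(S+N\log n)$.

Choose $s_0>0$ such that $\exp\{2s_0(1/\sigma+|U|)\}$ has prior mean at most $e$. Then choose $c_*$ with $C_1c_*\le\min(s_0,\eta/4)$. Let $S_l$ be a sum of $l-1$ independent copies of $1/\sigma+|U|$. Summing over the values of $N$ and $j_*$, and using (A.10), we obtain
$$\int_{\mathcal B}e^Q\,d\Pi\lesssim\ell\ G\Big(\frac1\sigma\ge\frac1\lambda-1\Big)\sum_ll\Pr(N=l)\Big\{1+n^{\eta l/4}E\big[e^{s_0S_l};\ l>n^\eta\text{ or }S_l>n^{2\eta}\big]\Big\}.$$
For $l>n^\eta$ we have $\Pr(N=l)\le n^{-\eta l/2}$ and $Ee^{s_0S_l}\le e^l$. For $l\le n^\eta$ the expectation is at most $\exp(l-s_0n^{2\eta})$. So the sum is $O(\log n)$. Also $G(1/\sigma\ge1/\lambda-1)\le n^Ce^{-d/\lambda}$.

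The factor $e^{-d/\lambda}$ cancels against (A.8). By (A.14) and Fubini's theorem,
$$E\,\Pi(\mathcal B\mid y)\le o(1)+n^Ce^{-n\nu^2/4}.$$
This tends to zero, because $n\nu^2=c_*^2\eta^2(\log n)^{2+\kappa}/L\gg\log n$. ∎

It remains to pass to a single density. Each $f^\dagger$ can be approximated in every norm $\|\cdot\|_{(l)}$ by members of $\mathcal M$. Indeed, $f^\dagger-k/2$ is nonnegative, and it and all its derivatives are $o(k)$ at infinity. Cut it off smoothly, convolve with a narrow logistic kernel, replace the convolution by a Riemann sum, and renormalize. Each operation makes an arbitrarily small error in $\|\cdot\|_{(l)}$; for the convolution this follows from $k(x-u)\le e^{|u|}k(x)$.

Start with any $f_1^\circ\in\mathcal M$ and $\varepsilon_1=1$. Given $f_l^\circ$ and $\varepsilon_l$, apply Proposition A.8 with $(6l+7)\eta<1/100$. Since $\gamma_n=o(\underline\gamma_n)$, we can choose $n_l>n_{l-1}$ so that the corresponding density $f_l^\dagger$ and quantile $q_l^\dagger$ satisfy
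$$\|f_l^\dagger-f_l^\circ\|_{(l)}\le\varepsilon_l,\qquad E_{f_l^\dagger}\,\Pi\big(\xi_p\ge q_l^\dagger-\gamma_{n_l}-1/n_l\mid y\big)\le1/l$$
at sample size $n_l$.

Next choose $\varepsilon_{l+1}\le\varepsilon_l/2$ so small that every density within $4\varepsilon_{l+1}$ of $f_l^\dagger$ in $L^1$ has its $p$-th quantile within $1/n_l$ of $q_l^\dagger$, and its $n_l$-fold product within $1/l$ of that of $f_l^\dagger$ in total variation. Finally choose $f_{l+1}^\circ\in\mathcal M$ with $\|f_{l+1}^\circ-f_l^\dagger\|_{(l)}\le\varepsilon_{l+1}$.

The sequence $f_l^\dagger$ converges in every norm $\|\cdot\|_{(j)}$ to a density $f_0\ge k/2$. This density is infinitely differentiable and satisfies (A2). Moreover $\|f_0-f_l^\dagger\|_1\le4\varepsilon_{l+1}$. Hence, at sample size $n_l$,
$$E_{f_0}\,\Pi(\xi_p\ge\xi_p^*-\gamma_{n_l}\mid y)\le2/l,$$
which proves Theorem 4.3. ∎
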